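# THE RANGE OF INFLUENCE IN QUADRATIC IMAGE LABELING WITH NOISY COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic labeling program of Brand and Chen is not strictly convex, and an arbitrarily small change at one pixel can relabel the whole image. This paper shows that independent Gaussian noise of any size $\sigma>0$ in the label costs makes the program local. Fix the number of labels and a smoothness parameter $\eta\ge\sigma$. For arbitrary base costs and arbitrary deterministic edge weights in $[0,1]$ on the pixel grid, the expected influence of data at distance $R$ is $O(e^{-cR\sigma/\eta})$. If the weights are bounded away from zero and the image is large, parallel projected gradient reaches expected error $\varepsilon$ at each pixel in $O((\eta/\sigma)^2\log^2(1/\varepsilon))$ sweeps, whatever the image size. Both bounds are sharp for worst-case base costs, up to constants that depend on the number of labels.

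***Index Terms*—** parallel quadratic programming, image labeling, Markov random field, correlation decay, smoothed analysis

## 1. INTRODUCTION

The labeling program of Brand and Chen [1] is

$$\min_x\ \sum_{k=1}^K\Big(\frac\eta2\,x_k^TLx_k+d_k^Tx_k\Big)\quad s.t.\quad x(r)\in\Delta\ \ \forall r\in\Omega. \tag{1}$$

Here $\Omega\subset\mathbb Z^2$ is a rectangle of $n$ pixels, $\Delta$ is the probability simplex on $K\ge2$ labels, and $d_k(r)$ is the cost of label $k$ at pixel $r$. The Laplacian is $(Lu)(r)=\sum_s\omega_{rs}(u(r)-u(s))$, with symmetric weights $\omega_{rs}\in[0,1]$ between 4-neighbors. Each edge is counted once, as in the optimality conditions of [1]. We call a feasible $x$ a *field*.

Two features of [1] pull in opposite directions. The program is meant for processors that communicate only with their neighbors. Yet it omits the terms that make the earlier model [2] strictly convex, and strict convexity is the usual reason why distant data can be ignored. So we ask: *how far must a pixel look to know its own solution?*

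In the worst case it must look everywhere, even when the classifier is confident. Take two labels, unit weights, the checkerboard $\kappa(r)=(-1)^{r_1+r_2}$, and $d_2-d_1=\eta L\kappa/4$. Every pixel prefers one label by at least $\eta$. The minimizers are $x_1-x_2=\theta+\kappa/4$ with $|\theta|\le3/4$. An arbitrarily small change of one cost moves the solution close to $\theta=3/4$ or to $\theta=-3/4$, according to its sign. It thereby decides the most probable label of every pixel.

We show that noise removes this behavior. Let

$$d=\bar d+\sigma\xi,$$

where $\bar d$ and $\omega$ are arbitrary and deterministic, and the $\xi_k(r)$ are independent standard Gaussians. Put

$$\ell=\max(1,\eta/\sigma),\qquad \Lambda=K\sqrt{\ln K}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

The minimizers of Eq. (1) are the fixpoints of the projected gradient sweep

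$$x^{t+1}(r)=\Pi_\Delta\Big[(Px^t)(r)-\frac{d(r)}{8\eta}\Big],\qquad P=I-L/8, \tag{2}$$

where $\Pi_\Delta$ is Euclidean projection. Call a field *optimal on* $W\subset\Omega$ if it satisfies the fixpoint equation at every pixel of $W$. Equivalently, it minimizes Eq. (1) given its values off $W$. For integers $R\ge1$ let $B(r,R)=\{s\in\Omega:|s-r|_\infty<R\}$. For a minimizer $x^*$, define the *influence*

$$I_R(r)=\sup\{\|y(r)-x^*(r)\|_\infty:\ y\text{ is optimal on }B(r,R)\}.$$

This bounds the effect of any change of costs outside the window, including one chosen after seeing the noise.

**Theorem 1.1** *The minimizer $x^*$ is almost surely unique, and for all $r$ and $R$,*

$$\mathbb E\,I_R(r)\le3\exp\Big(-\frac{cR}{\Lambda\ell}\Big).$$

No lower bound on the weights is needed. When there is one, the simplest parallel solver inherits the locality:

**Theorem 1.2** *Let $\Omega$ be a square, let all weights be at least $\omega_0>0$, and let $0<\varepsilon\le1/2$. If*

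$$n\ge C\Lambda^2\ell^2\ln(1/\varepsilon)\quad\text{and}\quad t\ge C\omega_0^{-1}\Lambda^2\ell^2\ln^2(1/\varepsilon),$$

*then the iterates of Eq. (2) satisfy $\mathbb E\sup_{x^0}\|x^t(r)-x^*(r)\|_\infty\le\varepsilon$ at every pixel $r$.*

For fixed $K$, neither theorem can be improved in its dependence on $\eta/\sigma$ or on the accuracy:

**Theorem 1.3** *Let $\eta\ge\sigma$ and let all weights be 1. Given $R,t\ge1$, the following hold on every sufficiently large square grid.*

*(a) There are base costs, a pixel $r$, and a deterministic change of costs outside $B(r,R)$ whose minimizer $x'$ satisfies $\mathbb E\|x'(r)-x^*(r)\|_\infty\ge c\,e^{-CR/\ell}$.*

*(b) There are base costs, a pixel $r$, and a constant initial field for which Eq. (2) gives $\mathbb E\|x^t(r)-x^*(r)\|_\infty\ge c\,e^{-C\sqrt t/\ell}$.*

Noise does not change the Hessian, so the locality must come from the inequality constraints. The proof of the upper bounds (Appendix A) has three steps:

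- The sensitivity of Eq. (2) is controlled by two tokens that follow a random walk. A token changes label when its label vanishes under the walker. Once the tokens meet, the boundary is forgotten.
- In a box of side $O(\ell\sqrt{\ln K})$, with probability at least $1/2$, at most one label is likely to survive the walk. This holds for all boundary values at once. It is proved by comparing two noise values, which cancels $\bar d$.
- The walk is independent of the noise, so its attempts in disjoint boxes multiply.

Appendix B proves the lower bounds.

## 2. RELATED WORK

Exponential decay of sensitivity is known for graph-structured programs under second-order and constraint-regularity conditions [3]. The rate there is independent of the graph size when those conditions hold uniformly. Eq. (1) has no such uniform curvature. For discrete decisions with random costs, Gamarnik, Goldberg and Weber [4] derive local algorithms from correlation decay. Their Gaussian result requires weak interactions, whereas we allow any $\eta/\sigma$.

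The scale $\eta/\sigma$ is what the Imry–Ma argument [5] suggests. Bending the field across a box of side $\ell$ costs about $\eta$, and the noise offers about $\sigma\ell$. Aizenman and Wehr [6] made this type of argument rigorous for spatial averages. The closest general result we know is that of Dario, Harel and Peled [7]. For a broad class of planar systems they bound the boundary effect on spatial averages by an inverse power of $\log\log R$, and they conjecture pointwise decay. For Eq. (1), Theorem 1.1 proves the zero-temperature form of that conjecture, with an exponential rate and a sharp length.

Exponential decay is known for the planar random-field Ising model [8, 9], by proofs that use monotonicity. Our upper bounds use no monotonicity and cover any number of labels. The Ising model is the unrelaxed two-label problem. In its ground state, boundary influence persists to distance $\exp((\eta/\sigma)^{4/3+o(1)})$ [10]. Relaxing the labels therefore shortens the range from exponential to linear in $\eta/\sigma$.

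Several ideas are borrowed. Random walks represent unconstrained quadratic labeling in [11]. Lemma A.1 is a Caccioppoli estimate. Lemma A.2 is modeled on the isolation lemma [12], and its factor $\sqrt{\ln K}$ is familiar from anti-concentration of Gaussian maxima [13]. The exponent $\sqrt t$ comes from the Donsker–Varadhan trade-off for a walk among traps [14].

## 3. IMAGE PROCESSING APPLICATIONS

### 3.1. Tiled Labeling

Cut the image into tiles, pad each tile with a halo of width $R$, and solve Eq. (1) on each padded tile separately. The result is optimal on $B(r,R)$ for every pixel $r$ of the tile. By Theorem 1.1, a halo $R=C\Lambda\ell\ln(3/\varepsilon)$ gives expected error at most $\varepsilon$ at each pixel. By Markov's inequality and a union bound, $R=C\Lambda\ell\ln(3n/(\varepsilon p))$ gives error at most $\varepsilon$ at all pixels with probability $1-p$.

Conversely, consider any algorithm in which each pixel starts with its own data and then exchanges messages with its neighbors. The multiplicative update of [1] is one example. After fewer than $R$ rounds, it gives the same answer at $r$ on the two instances of Theorem 1.3(a). So for $\eta\ge\sigma$ and small $\varepsilon$, it needs $\Omega(\ell\ln(1/\varepsilon))$ rounds in the worst case.

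### 3.2. Interactive Editing

Suppose that a user changes the costs at a given pixel by any amount, leaving all other data fixed. Summing Theorem 1.1 over the image bounds the expected total change $\sum_r\|x'(r)-x^*(r)\|_\infty$ by

$$1+\sum_{R\ge1}24R\,e^{-cR/(\Lambda\ell)}=O(\Lambda^2\ell^2).$$

In the noiseless checkerboard example, the total change is of order $n$.

## 4. SUMMARY

For a fixed number of labels and $\eta\ge\sigma$, Gaussian cost noise gives the labeling program a worst-case range of influence of order $\eta/\sigma$. This determines the halo needed for tiling and, for weights bounded away from zero, the number of projected gradient sweeps. We have not optimized the constants or the factor $\Lambda$. The weights must be nonnegative and independent of the cost noise, so weights computed from the same noisy measurements are not covered. We make no claim about convergence of the multiplicative update itself.

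## A. PROOF OF LOCALITY

A *run on $W$* of length $t$ is a sequence of fields $x^0,\dots,x^t$ that obeys Eq. (2) at the pixels of $W$. The initial field and the values off $W$ are its *free data*.

The projection has the form $\Pi_\Delta(y)_k=\max(y_k-\lambda,0)$. Hence, at a pixel of $W$ where $x^j_k>0$ and $j\ge1$,

$$x^j_k-x^j_l\le P(x^{j-1}_k-x^{j-1}_l)-\frac{d_k-d_l}{8\eta}, \tag{3}$$

with equality if also $x_l^j>0$.

The matrix $P$ is symmetric and stochastic. Let $X_0,X_1,\dots$ be its random walk, independent of the noise, and let $\tau_W$ be its exit time from $W$. We write $\mathbf P,\mathbf E$ for the walk started at $r$, and $\Pr,\mathbb E$ for the noise. The walk reads a run backward in time, through the supports

$$S_i=\{k:\ x_k^{t-i}(X_i)>0\}.$$

The sets of noise values below are countable unions of semialgebraic sets, and so are measurable.

### A.1. One Box

Fix a pixel $r$ and an integer $b\ge1$, and write $B=B(r,b)$.

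**Lemma A.1** *There is a unit vector $\psi$, supported on $B$ and independent of the costs, such that*

$$\mathbf E\sum_{i<T}\psi(X_i)\ge b/6$$

*for every bounded stopping time $T\le\tau_B$ with $\mathbf P(X_T\notin B)\ge1/2$.*

**Proof** Let $\mathcal G$ be the closed convex set of functions $g\ge0$, supported on $B$, such that

$$\nu=\delta_r-(I-P)g\ge0\quad\text{and}\quad\nu(\Omega\setminus B)\ge1/2.$$

The occupation measure $g(s)=\mathbf E\,\#\{i<T:X_i=s\}$ belongs to $\mathcal G$, because its $\nu$ is the law of $X_T$. We show that $\|g\|_2\ge b/6$ throughout $\mathcal G$.

On an edge $e$, write $\nabla f$ and $\overline f$ for the difference and the mean of the endpoint values, and put $p_e=\omega_e/8$. Then $\langle f,(I-P)g\rangle=\sum_ep_e\nabla f\,\nabla g$. Let

$$\chi(s)=\min(|s-r|_\infty/b,\,1),\qquad Y=\sum_ep_e\overline\chi^{\,2}(\nabla g)^2.$$

We have $\chi(r)=0$ and $|\nabla\chi|\le1/b$. At most $16b^2$ edges have $\nabla\chi\ne0$, so $\sum_ep_e(\nabla\chi)^2\le2$. By Cauchy–Schwarz,

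$$\tfrac12\le\langle\nu,\chi^2\rangle=-2\sum_ep_e\overline\chi\,\nabla\chi\,\nabla g\le2\sqrt{2Y}.$$

Next use $\langle\nu,\chi^2g\rangle\ge0$ and $\nabla(\chi^2g)=\overline{\chi^2}\,\nabla g+2\overline g\,\overline\chi\,\nabla\chi$. Since $\sum_ep_e\overline g^{\,2}\le\|g\|_2^2/4$,

$$Y\le\sum_ep_e\overline{\chi^2}(\nabla g)^2\le-2\sum_ep_e\overline g\,\overline\chi\,\nabla\chi\,\nabla g\le\sqrt Y\,\|g\|_2/b.$$

Together these give $\|g\|_2\ge b\sqrt Y\ge b/(4\sqrt2)\ge b/6$.

If $\mathcal G$ is empty, any $\psi$ will do. Otherwise let $g_0$ be its element of least norm, and set $\psi=g_0/\|g_0\|_2$. Convexity gives $\langle g,\psi\rangle\ge\|g_0\|_2$ for all $g\in\mathcal G$. ∎

Call a label $k$ *persistent at $r$* if some run on $B$, of some length $t$, satisfies

$$\mathbf P(\tau_B\le t\text{ and }k\in S_i\text{ for all }i<\tau_B)\ge3/4.$$

Call $r$ *bad* if two different labels are persistent there, possibly for different runs. This event depends only on the noise in $B$. From now on set

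$$a=\sqrt{2\ln(4K)},\qquad b=\lceil3072\,a\eta/\sigma\rceil\le C\ell\sqrt{\ln K}.$$

**Lemma A.2** $\Pr(r\text{ is bad})\le1/2$.

**Proof** Write $\xi_k=z_k\psi+\xi_k^\perp$, where $z_k=\langle\xi_k,\psi\rangle$. Condition on $\xi^\perp$, so that $z$ is a standard Gaussian vector in $\mathbb R^K$. Let $H_k$ be the set of $z$ for which $k$ is persistent. We claim that for $k\ne l$, $z\in H_k$ and $z'\in H_l$,

$$\gamma:=(z_k-z_l)-(z'_k-z'_l)\le\delta:=\frac1{16a}. \tag{4}$$

Take runs $x$ and $y$, of lengths $t$ and $t'$, that witness these two memberships. Let $T$ be the first time $i$ at which $i=\min(t,t')$, or $X_i\notin B$, or $x_k^{t-i}(X_i)=0$, or $y_l^{t'-i}(X_i)=0$. The two persistence events hold together with probability at least $1/2$, so $\mathbf P(X_T\notin B)\ge1/2$. Put

$$F_i=x_k^{t-i}-x_l^{t-i}+y_l^{t'-i}-y_k^{t'-i},\qquad|F_i|\le2.$$

Add the two instances of Eq. (3). Both $\bar d$ and $\xi^\perp$ cancel, leaving, for $i<T$,

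$$F_i(X_i)\le(PF_{i+1})(X_i)-\frac{\sigma\gamma}{8\eta}\psi(X_i).$$

Summing and taking expectations gives $\frac{\sigma\gamma}{8\eta}\mathbf E\sum_{i<T}\psi(X_i)\le4$. By Lemma A.1, $\gamma\le192\eta/(\sigma b)\le\delta$. This proves Eq. (4).

Let $D_k=H_k\cap\bigcup_{l\ne k}H_l$, so that the bad set is $\bigcup_kD_k$. Fix all coordinates except $z_k$. By Eq. (4), the resulting section of $D_k$ has diameter at most $\delta$. Let $\theta_k$ be its infimum, with $\theta_k=-\infty$ if the section is empty.

The events $E_k=\{z_k<\theta_k-\delta\}$ are disjoint. Indeed, if $z\in E_k\cap E_l$, then raising $z_k$ by more than $\delta$ reaches $H_k$, and raising $z_l$ instead by more than $\delta$ reaches $H_l$. These two points violate Eq. (4).

Let $\Phi$ be the standard normal distribution function. For every $\theta$,

$$\Phi(\theta+\delta)-\Phi(\theta)\le\frac1{8K}+0.3\,\Phi(\theta-\delta).$$

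If $\theta+\delta\le-a$, this follows from $\Phi(-a)\le\frac12e^{-a^2/2}$. Otherwise the Mills ratio bound $(\ln\Phi)'(u)\le1+\max(-u,0)$ shows that $(\ln\Phi)'\le2a$ on $[\theta-\delta,\infty)$. Then $\Phi(\theta+\delta)\le e^{1/4}\Phi(\theta-\delta)$, and the inequality again follows.

Integrating over the other coordinates gives $\Pr(D_k)\le1/(8K)+0.3\Pr(E_k)$. The sum over $k$ is at most $1/8+0.3<1/2$. ∎

### A.2. Many Boxes

Divide the walk into *trials*. Trial $j$ begins at the first time $\alpha_j$ at which the walk is at sup-distance at least $2b$ from each of $r_1,\dots,r_{j-1}$. Its center is $r_j=X_{\alpha_j}$, so $\alpha_1=0$ and $r_1=r$. It ends at the next time $\zeta_j$ at which the walk is outside $B(r_j,b)$. Times that never occur are infinite.

The boxes $B(r_j,b)$ are disjoint, $\zeta_j\le\alpha_{j+1}$, and $|r_j-r|_\infty\le2b(j-1)$. Before time $\zeta_m$, the walk stays in

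$$\bigcup_{j\le m}B(r_j,2b)\subset W:=B(r,2bm), \tag{5}$$

where the union is over the trials that have begun. In particular, $\zeta_m\le\tau_W$.

**Lemma A.3** *With the supremum taken over pairs of runs on $W$ of length $t$,*

$$\mathbb E\sup\|x^t(r)-y^t(r)\|_\infty\le2e^{-m/(16K)}+2\mathbf P(\zeta_m>t).$$

**Proof** Fix the noise. Interpolate linearly between the free data of the two runs, with parameter $\theta\in[0,1]$. The resulting run is continuous and piecewise affine in $\theta$, with finitely many breakpoints. Fix an interior $\theta$ that is not a breakpoint. Let $v$ be the derivative of the run there, and let $S_i$ refer to this run.

On the free data, $|v_k|\le1$. At a pixel of $W$ and a time $j\ge1$, let $S$ be the support of the run. Nonnegativity, the simplex constraint and Eq. (3) give

$$v^j_k=0\ \ (k\notin S),\qquad\sum_{k\in S}v^j_k=0,\qquad v^j_k-v^j_l=P(v^{j-1}_k-v^{j-1}_l)\ \ (k,l\in S). \tag{6}$$

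Place two tokens on any labels $\kappa_0,\kappa_0'$, and put $U=\min(t,\tau_W)$. At each time $i<U$, draw one label uniformly from $S_i$. Move to that label each token whose label is outside $S_i$. Then let the walk take its step. Tokens that meet stay together.

By the first two identities in Eq. (6), a redraw preserves the expected value of $v$ at a token. By the third, the step of the walk preserves the expected difference. So

$$v^{t-i}_{\kappa_i}(X_i)-v^{t-i}_{\kappa'_i}(X_i)$$

is a martingale up to time $U$, when it is evaluated on free data. The entries of $v^t(r)$ sum to zero, so its sup norm is at most its largest difference. Hence

$$\|v^t(r)\|_\infty\le2\max_{\kappa_0,\kappa'_0}\mathbf P(\kappa_U\ne\kappa'_U). \tag{7}$$

For $1\le j\le m$, let $A_j$ be the event that $\zeta_j\le t$ and the tokens differ at time $\zeta_j$. These events decrease in $j$, and

$$\mathbf P(\kappa_U\ne\kappa_U')\le\mathbf P(A_m)+\mathbf P(\zeta_m>t).$$

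Put $q(s)=1$ if $s$ is bad, and $q(s)=1-1/(4K)$ otherwise. We claim that, given the past at time $\alpha_j\le t$, the probability of $A_j$ is at most $q(r_j)$.

We may assume that the tokens differ and that $r_j$ is not bad. One token then has a label $k$ that is not persistent at $r_j$. Let $V$ be the first time $i\ge\alpha_j$ at which $i=\zeta_j$, or $i=t$, or $k\notin S_i$. The first $t-\alpha_j$ sweeps form a run on $B(r_j,b)$, so $V<\zeta_j$ with probability more than $1/4$. In that case, either $V=t$ and $A_j$ fails, or the token is redrawn and joins the other with probability at least $1/K$. This proves the claim.

By successive conditioning, $\mathbf E\big[1_{A_m}\prod_{j\le m}q(r_j)^{-1}\big]\le1$. Cauchy–Schwarz now gives

$$\mathbf P(A_m)^2\le\mathbf E\Big[1_{\{\zeta_m\le t\}}\prod_{j\le m}q(r_j)\Big].$$

The right side does not depend on the runs, on $\theta$, or on the tokens. Given the walk, its factors depend on the noise in disjoint boxes. They are therefore independent, and by Lemma A.2 each has mean at most $1-1/(8K)$. Jensen's inequality bounds the noise expectation of the square root of the right side by $e^{-m/(16K)}$. Integrating Eq. (7) over $\theta$ finishes the proof. ∎

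### A.3. Proof of Theorem 1.1

Consider the connected components of the graph of positive weights. Two minimizers differ by a constant vector on each component, since the objective is constant on the segment between them. Suppose that this vector is nonzero on a component $\Gamma$. It then has two nonzero entries $k,l$, and the midpoint minimizer has both labels positive throughout $\Gamma$. Summing the equality case of Eq. (3) over $\Gamma$ gives $\sum_\Gamma(d_k-d_l)=0$, an event of probability zero. This proves uniqueness on every component.

If the component of $r$ lies in $B(r,R)$, then $I_R(r)=0$ almost surely. Otherwise the walk leaves $B(r,R)$ almost surely. Let $m=\lfloor R/(2b)\rfloor$. If $m\ge1$, then $\zeta_m<\infty$ almost surely. A field that is optimal on $B(r,R)$ gives a constant run, so Lemma A.3 with $t\to\infty$ yields

$$\mathbb E I_R(r)\le2e^{-m/(16K)}\le3e^{-R/(32Kb)}.$$

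For $m=0$ this bound is trivial. Finally, $Kb\le C\Lambda\ell$. ∎

### A.4. Proof of Theorem 1.2

We first bound the exit time from a set $A\subset\Omega$ with $|A|\le n/2$. In a square grid, each such set has at least $\sqrt{|A|}$ boundary edges [15]. Summing over level sets gives $\|f\|_2\le\sum_e|\nabla f|$ for every $f\ge0$ supported in $A$.

Let $h(s)$ be the mean exit time from $A$ starting at $s$, so that $(I-P)h=1$ on $A$. For $u\ge0$, let $h_u=\max(h-u,0)$ and let $N(u)$ be the size of its support. Then

$$\sum_ep_e(\nabla h_u)^2\le\sum_ep_e\nabla h_u\nabla h=\|h_u\|_1.$$

Two applications of Cauchy–Schwarz give

$$\|h_u\|_1\le\sqrt{N(u)}\sum_e|\nabla h_u|\le CN(u)\sqrt{\|h_u\|_1/\omega_0}.$$

Thus $\|h_u\|_1\le CN(u)^2/\omega_0$. Since $\frac d{du}\|h_u\|_1=-N(u)$, the quantity $\sqrt{\|h_u\|_1}$ decreases at rate at least $c\sqrt{\omega_0}$ until it vanishes. It starts below $C|A|/\sqrt{\omega_0}$, so $\max h\le C|A|/\omega_0$. Iterating Markov's inequality gives

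$$\mathbf P(\tau_A>t)\le2\exp(-c\,\omega_0t/|A|).$$

Now tile the plane by $b\times b$ blocks. By Eq. (5), the path before $\zeta_m$ lies in a connected union of at most $25m$ blocks that contains $r$. There are at most $C^m$ such unions, as one sees by traversing a spanning tree. Therefore, if $50mb^2\le n$,

$$\mathbf P(\zeta_m>t)\le C^m\exp\Big(-\frac{c\,\omega_0t}{mb^2}\Big).$$

Choose $m=\lceil16K\ln(4/\varepsilon)\rceil$. The hypotheses ensure that $50mb^2\le n$ and $t\ge Cm^2b^2/\omega_0$, with $C$ as large as needed. Both terms in Lemma A.3 are then at most $\varepsilon/2$. Apply that lemma to the iterates and the constant run $x^*$. ∎

## B. PROOF OF THE LOWER BOUNDS

Here $\ell=\eta/\sigma\ge1$ and all weights are 1. We first estimate the probability that the noise has little effect on a rectangle.

**Lemma B.1** *Let $A\subset\mathbb Z^2$ be a rectangle with both sides at least $\ell$, and let $L_A$ be its Dirichlet Laplacian. Let $f$ have independent $N(0,2/\ell^2)$ entries. Then $\varphi=L_A^{-1}f$ satisfies*

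$$\Pr(\|\varphi\|_\infty\le1/16)\ge\exp(-C|A|/\ell^2).$$

**Proof** The normalized eigenvectors $\phi_\lambda$ of $L_A$ are products of sines. They satisfy

$$|\phi_\lambda|\le C|A|^{-1/2},\qquad|\phi_\lambda(s)-\phi_\lambda(s')|\le C(\lambda/|A|)^{1/2}|s-s'|.$$

The number $\mathcal N(\mu)$ of eigenvalues up to $\mu$ is at most $C|A|\mu$.

Let $\rho=c_0\ell$, with a small constant $c_0\le1$ chosen below. Define $\tilde\varphi$ like $\varphi$, but with each eigenvalue replaced by $\tilde\lambda=\max(\lambda,\rho^{-2})$. The counting bound gives $\sum\tilde\lambda^{-2}\le C|A|\rho^2$ and $\sum\tilde\lambda^{-3/2}\le C|A|\rho$. Using $\min(1,u^2)\le u$ for the increments, we get

$$\mathbb E\tilde\varphi(s)^2\le Cc_0^2,\qquad\mathbb E(\tilde\varphi(s)-\tilde\varphi(s'))^2\le Cc_0^2\,|s-s'|/\rho.$$

Dudley's entropy bound [16] gives $\mathbb E\max|\tilde\varphi|\le Cc_0$ on any block of side $\lceil\rho\rceil$. Choose $c_0$ so that this is at most $1/32$. Each block then has $\max|\tilde\varphi|\le1/16$ with probability at least $1/2$.

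At most $4|A|/\rho^2$ blocks cover $A$. The Gaussian correlation inequality [17] says that symmetric convex events of a centered Gaussian vector are positively correlated. Thus

$$\Pr(\|\tilde\varphi\|_\infty\le1/16)\ge2^{-4|A|/\rho^2}.$$

In the eigenbasis, the density of $\varphi$ is everywhere at least $\prod(\lambda/\tilde\lambda)$ times that of $\tilde\varphi$. The lemma follows because

$$\sum\ln(\tilde\lambda/\lambda)=\int_0^{\rho^{-2}}\mathcal N(\mu)\,\frac{d\mu}\mu\le C|A|/\rho^2.\quad∎$$

**Proof of Theorem 1.3** Put $r$ at the origin. For an even integer $w\ge\ell$ and an integer $p\ge5w$, let

$$A=\{s:\ |s_1|<p,\ |s_2|<w\}.$$

Take $\Omega$ large enough to contain $A$ and its neighbors. The base costs are zero, except for a large cost $M$ in three places: labels $k\ge3$ everywhere, label 2 on the row $s_2=w$, and label 1 on the row $s_2=-w$. The two rows act as user scribbles.

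By Eq. (3), a sweep gives zero mass to any label whose cost exceeds another by at least $16\eta$. As $M\to\infty$, this applies to all the expensive entries with probability tending to one. The difference $x_1-x_2$ then evolves by the order-preserving map

$$\mathcal Tu=\operatorname{clip}_{[-1,1]}(Pu+f/8),\qquad f=(d_2-d_1)/\eta.$$

On $A$, the vector $f$ has the law in Lemma B.1. Choose $M$ so large that, with probability at least $\frac12e^{-C|A|/\ell^2}$, both this reduction and $\|\varphi\|_\infty\le1/16$ hold. We work on that event.

Let $u=x_1^*-x_2^*$, and let $h$ be the harmonic extension into $A$ of its boundary values. Where $u>-1$ we have $Lu\le f$, so $u-h-\varphi$ is subharmonic there. This function vanishes on the boundary of $A$ and is at most $1/16$ where $u=-1$. The maximum principle and the symmetric argument give $|u-h|\le1/8$.

The harmonic function $h-s_2/w$ vanishes on the two scribbles and has modulus at most 2 on the ends of $A$. For $|j|\le p-4w$, it is therefore bounded in modulus by the harmonic function $((s_1-j)^2+w^2-s_2^2)/(8w^2)$. This is at most $1/8$ on the column $s_1=j$. Consequently

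$$|u|\le3/4\quad\text{and}\quad u=Pu+f/8\qquad\text{for }|s_1|\le p-4w,\ |s_2|\le w/2. \tag{8}$$

*Part (a).* Take the least even $w\ge\ell$, and $p=R+5w$. Define $\beta>0$ by $\cosh\beta=2-\cos(\pi/w)$, so that $\beta\le\pi/w$. Let

$$e(s)=\frac14\cos\frac{\pi s_2}w\cdot\frac{\sinh\beta(s_1+w)}{\sinh\beta(R+w)}$$

for $-w\le s_1\le R$ and $|s_2|\le w/2$, and let $e=0$ elsewhere. Where $e>0$, we have $Le=0$ if $s_1<R$, and $Le\le1$ if $s_1=R$.

Lower $d_1$ by $\eta$ on the segment $s_1=R$, $|s_2|<w/2$. This raises $f$ by 1 there and gives a new map $\mathcal T'$. We have $\mathcal T'(u+e)\ge u+e$, by Eq. (8) where $e>0$ and by monotonicity where $e=0$. The iterates of $\mathcal T'$ from $u+e$ thus increase to a fixpoint, which almost surely is the unique new minimizer. Hence

$$x_1'(0)-x_1^*(0)\ge\frac{e(0)}2\ge\frac{w}{8(R+w)}\,e^{-\pi(R+w)/w}\ge c\,e^{-CR/\ell}.$$

Since $|A|/\ell^2\le C(1+R/\ell)$, multiplying by the probability of the event proves (a).

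*Part (b).* Take the least even $w\ge\max(\ell,(\ell^2t)^{1/4})$, and $p=5w$. Let

$$e(s)=\tfrac14\cos(\pi s_1/w)\cos(\pi s_2/w)$$

for $|s|_\infty\le w/2$, and let $e=0$ elsewhere. Then $Pe\ge\varrho e$, where $\varrho=\cos^2(\pi/(2w))\ge e^{-C/w^2}$.

Start with label 1 everywhere, so that $u^0=1\ge u+e$. By Eq. (8) and induction, $\mathcal T^ju^0\ge u+\varrho^je$ for every $j$. The expected error at the origin after $t$ sweeps is therefore at least

$$c\exp\big(-Cw^2/\ell^2-Ct/w^2\big)\ge c\exp(-C\sqrt t/\ell).\quad∎$$

## C. REFERENCES

[1] M. Brand and D. Chen, "Parallel quadratic programming for image processing," in *Proc. IEEE ICIP*, 2011; MERL TR2011-064.

[2] M. Rivera, O. Dalmau, and J. Tago, "Image segmentation by convex quadratic programming," in *Proc. ICPR*, 2008.

[3] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," arXiv:2101.03067.

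[4] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," arXiv:0912.0338.

[5] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[6] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Comm. Math. Phys.*, vol. 130, 1990.

[7] P. Dario, M. Harel, and R. Peled, "Quantitative disorder effects in low-dimensional spin systems," arXiv:2101.01711.

[8] J. Ding and J. Xia, "Exponential decay of correlations in the two-dimensional random field Ising model," *Invent. Math.*, vol. 224, 2021.

[9] M. Aizenman, M. Harel, and R. Peled, "Exponential decay of correlations in the 2D random field Ising model," *J. Stat. Phys.*, vol. 180, 2020.

[10] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," *Duke Math. J.*, vol. 172, 2023.

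[11] L. Grady, "Random walks for image segmentation," *IEEE Trans. PAMI*, vol. 28, 2006.

[12] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[13] V. Chernozhukov, D. Chetverikov, and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probab. Theory Related Fields*, vol. 162, 2015.

[14] M. D. Donsker and S. R. S. Varadhan, "On the number of distinct sites visited by a random walk," *Comm. Pure Appl. Math.*, vol. 32, 1979.

[15] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, 1991.

[16] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *J. Funct. Anal.*, vol. 1, 1967.

[17] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.
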